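\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\M{\mathcal M}\def\Ns{\mathcal N_s}\def\Lc{\mathcal L}
\def\Ec{\mathcal E}\def\Bc{\mathcal B}\def\Ic{\mathcal I}
\def\eps{\epsilon}\def\dist{\operatorname{dist}}

\begin{document}
\title{Augmentation Invariant Manifold Learning with Few Views}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Augmentation invariant manifold learning builds a graph on $m$ samples by averaging a Gaussian kernel over $n$ augmented views of each sample. The existing error bound for its eigenvectors tends to zero only if $n\to\infty$, and it requires an isometric product manifold with uniform augmentation. We show that two views suffice, on any smooth compact fiber bundle, and with an augmentation law that may depend on the signal. We identify the limit operator and prove, for every $n\ge2$, that eigenvalues and eigenvector entries converge at the rate $m^{-1/2}+m^{-2/(d_s+2)}+(mn^2)^{-2/(d+2)}$ up to logarithms, once self-loops are deleted. Here $d$ and $d_s$ are the dimensions of the data and of the signal. For $d_s\ge2$, a lower bound for the same estimator matches this rate. Finally, we extend the eigenvectors to new points so that the downstream $k$-nearest neighbor classifier attains its oracle rate from two views and a number of unlabeled samples that is an arbitrarily small power of the number of labels.
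\end{abstract}

\section{Introduction}

\subsection{Finitely Many Views in Representation Learning}

Self-supervised methods learn a representation by asking that augmented views of one sample be mapped to nearby points. \citet{wang22} gave this principle a spectral form, called augmentation invariant manifold learning. Given views $X_{i,1},\ldots,X_{i,n}\in\RR^D$ of the samples $i=1,\ldots,m$, the method runs Laplacian eigenmaps or diffusion maps on the weights
\begin{equation}\label{eq:W}
W_{i,i'}=\frac1{n^2}\sum_{j,j'=1}^n\exp\left(-\frac{\|X_{i,j}-X_{i',j'}\|^2}{t}\right).
\end{equation}
In that paper the data lie on a $d$-dimensional isometric product $\Ns\times\mathcal N_v$, and augmentation redraws the second coordinate uniformly. Its Theorem 3 shows that the eigenvectors approximate the Laplace--Beltrami eigenfunctions of the $d_s$-dimensional signal manifold $\Ns$, with entrywise error of order
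\begin{equation}\label{eq:old}
\left(\frac{\log m}{m}\right)^{1/(4d+13)}+\left(\frac{\log m}{n}\right)^{1/(2d+5)}.
\end{equation}
The eigenvalue bound is the $3/2$ power of \eqref{eq:old}. Its Theorem 4 carries \eqref{eq:old} into the risk of a $k$-nearest neighbor ($k$-NN) classifier.

This leaves several questions. Must the number of views grow? How much does each further view help? What does the method estimate when the manifold is not a product, or when the augmentation depends on the signal? The last question is posed in the concluding section of \citet{wang22}. We address all three.

\subsection{A Fiber Bundle Model for Data Augmentation}

Let $\M\subset\RR^D$ be the data manifold, and let $\pi:\M\to\Ns$ be an unknown submersion that sends a data point to its signal. The fibers $\M(\phi)=\pi^{-1}(\phi)$ have dimension $d_v=d-d_s$. We fix a Riemannian metric on $\Ns$, which need not be related to that of $\M$. The signals $\phi_1,\ldots,\phi_m$ are drawn independently from a density $f_s$ on $\Ns$. Given the signals, all views are independent, and $X_{i,j}$ has density $f_v$ with respect to the surface measure of $\M(\phi_i)$. Here $f_v$ is a function on $\M$ that integrates to one over every fiber.

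The model of \citet{wang22} is the case where $\M$ is an isometric product and $f_v$ is constant. In ours the fibers may vary in size and shape, and the bundle may be twisted. For example, the torus of revolution used for illustration in that paper is not an isometric product, but it is covered here.

\subsection{A Peek at the Main Results}

The proof of \eqref{eq:old} treats $W_{i,i'}$ as a noisy version of its average over two fibers, and uses a large $n$ to suppress the noise. We use the randomness of the views in a different way. At resolution $\sqrt t$, about $mt^{d_s/2}$ samples share a signal, and their common fiber consists of about $t^{-d_v/2}$ cells. Each sample occupies $n$ random cells, and two samples are neighbors if they occupy a common cell. A sample therefore has about
$$\min\{mt^{d_s/2},\ mn^2t^{d/2}\}$$
neighbors. If $n\ge2$, each sample also links distant cells. We show that this makes the local graph an expander, up to logarithmic factors, which forces the low eigenvectors to be nearly constant along fibers. With one view there are no such links, and \eqref{eq:W} defines the ordinary graph on $\M$.

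Up to logarithms, we obtain the error
$$m^{-1/2}+m^{-2/(d_s+2)}+(mn^b)^{-2/(d+2)},\qquad n\ge 2,$$
in place of \eqref{eq:old}. Here $b=1$ for the matrix \eqref{eq:W} as it stands, and $b=2$ when its diagonal is deleted. In the downstream problem, one further step makes the contribution of the unlabeled data smaller than any prescribed power of $1/m$.

\subsection{Contributions and Comparisons with Existing Works}

\begin{enumerate}
\item Theorem~\ref{thm:main} gives spectral convergence for every $n\ge2$, with no product or independence assumption. The closest work after \citet{wang22} is \citet{wang23}, which proves $L^2$ consistency down to the scale $(\log m/m)^{1/d_s}$ for weights integrated over uniform augmentations of a product. For a known group of isometries, \citet{rosen}, \citet{hoyos} and \citet{vigder} use entire orbits and obtain pointwise operator convergence at rates governed by the quotient dimension. None of these results gives spectral convergence from a bounded number of random views.

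\item Theorems~\ref{thm:main} and~\ref{thm:lower} show that, without self-loops, the views enter the rate through $mn^2$. The same combination governs the connectivity of random intersection graphs \citep{blackburn}, and our Lemma~\ref{lm:poincare} is a spectral gap counterpart of that fact. For ordinary graph Laplacians on manifolds, uniform eigenvector bounds appear in \citet{dunson} and \citet{calder}, and the rate $m^{-2/(d+4)}$ for eigenvalues and $H^1$ error appears in \citet{glv} and \citet{divol}. Our rate is faster even at $n=2$. This does not conflict with the lower bound of \citet{glv}, whose loss includes gradients. The fluctuation in our lower bound has the order that \citet{divol} predicts for eigenvectors of ordinary graphs.

\item Theorem~\ref{thm:knn} attains the oracle $k$-NN rate for $s$ labels with $n=2$ and $m\ge s^c$, for any fixed $c>0$. For an $\alpha$-H\"older regression function, \citet{wang22} requires $m/\log m\gg s^{(4d+13)/(2\alpha+d_s)}$ and $n/\log m\gg s^{(2d+5)/(2\alpha+d_s)}$.
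\end{enumerate}

Several ideas in the proofs come from elsewhere. Transferring regularity from the limit operator to the approximating one goes back to \citet{avellaneda}, and was used for Poisson point clouds by \citet{armstrong}. Measuring the consistency error in a weak norm follows \citet{glv}. We also use the level set iteration of \citet{stampacchia}, and the principle that a smooth function with many scattered zeros is small \citep{narcowich}.

\section{Augmentation Invariant Manifold Learning with Few Views}

\subsection{The Estimator and Its Limit}

Fix $\tau\in[0,1]$. Either keep the diagonal of \eqref{eq:W} and put $b=1$, or set it to zero and put $b=2$. Define
$$W^{(\tau)}_{i,i'}=\frac{W_{i,i'}}{(\sum_kW_{i,k})^\tau(\sum_kW_{i',k})^\tau},\qquad P_{i,i'}=\frac{W^{(\tau)}_{i,i'}}{\sum_kW^{(\tau)}_{i,k}}.$$
Let $0=\hat\lambda_0\le\hat\lambda_1\le\cdots$ be the eigenvalues of $4(I-P)/t$; the factor $4$ accounts for the second moment of the kernel. Let $\hat\eta_l=(\hat\eta_{l,i})_{i\le m}$ be corresponding eigenvectors, orthonormal under the stationary distribution of $P$. With $b=1$, the choice $\tau=0$ is Algorithm 1 of \citet{wang22}, and $\tau=1$ gives the transition matrix in its Theorem 3.

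\begin{assumption}\label{ap:model}
The following conditions hold.
\begin{enumerate}
\item $\M$ and $\Ns$ are smooth compact manifolds without boundary, $\Ns$ is connected, $1\le d_s<d$, and $\pi$ is a smooth surjective submersion.
\item $f_v$ is positive and smooth on $\M$.
\item $f_s$ is positive and smooth. When $\tau=1$, smoothness may be weakened to $C^2$.
\end{enumerate}
\end{assumption}

Let $p$ be the density of a single view on $\M$, and put
\begin{equation}\label{eq:q}
q(x)=c_q\,p(x)\,\EE\Big[\Big(\frac1n\sum_{j=1}^np(X_{1,j})\Big)^{-\tau}\,\Big|\,X_{1,1}=x\Big],
\end{equation}
where $c_q>0$ is chosen so that $\int_\M q^2=1$. Let $\nu$ be the image of the measure $q^2dx$ under $\pi$. The limit operator $\Lc$ is the self-adjoint elliptic operator on $L^2(\nu)$ defined by
$$\int_{\Ns}g\,\Lc f\,d\nu=\Ec(f,g):=\int_\M\langle\nabla(f\circ\pi),\nabla(g\circ\pi)\rangle\,q^2dx.$$
Thus $\Ec$ is a weighted Dirichlet energy on $\M$, restricted to augmentation invariant functions. We write $0=\lambda_0<\lambda_1\le\cdots$ for the eigenvalues of $\Lc$, and $\eta_l$ for orthonormal eigenfunctions.

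On an isometric product with coordinates $(\phi,\psi)$, we have $\Lc f=-\varpi^{-1}\operatorname{div}(\varpi\nabla f)$ with $\varpi(\phi)=\int q^2d\psi$. If $\psi$ is independent of $\phi$, then $\varpi\propto f_s^{2-2\tau}$ for every $n$, so $\tau=1$ gives the Laplace--Beltrami operator of $\Ns$. Under dependence the limit changes. For $\tau=0$ it has $\varpi\propto f_s^2\int f_v^2d\psi$, and for $\tau>0$ it may also depend on $n$.

\subsection{Convergence Analysis}

The error is expressed through
$$\delta^2=\frac1{mt^{d_s/2}}+\frac1{mn^bt^{d/2}},\qquad \zeta=t+\delta^2+\frac1{\sqrt m}.$$
To allow repeated eigenvalues, we compare blocks of eigenvectors. For $\Ic=\{l_1,\ldots,l_2\}$, let
$$\operatorname{err}(\Ic)=\min_{O}\max_{1\le i\le m}\big\|(\hat\eta_{l,i})_{l\in\Ic}-O(\eta_l(\phi_i))_{l\in\Ic}\big\|,$$
where $O$ ranges over orthogonal matrices. For a single index, $O$ is a sign.

\begin{theorem}\label{thm:main}
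Let Assumption~\ref{ap:model} hold, and fix $N\ge1$ and $\Gamma>0$. There are an exponent $a$, depending only on $d$, and a number $m_0$, depending only on the model, $\tau$, $N$ and $\Gamma$, with the following property. Suppose $m\ge m_0$, $n\ge2$, and
\begin{equation}\label{eq:adm}
(\log m)^a\zeta\le1 .
\end{equation}
Then, with probability at least $1-m^{-2}$,
$$\max_{l\le N}|\hat\lambda_l-\lambda_l|\le(\log m)^a\zeta\qquad\text{and}\qquad\operatorname{err}(\Ic)\le(\log m)^a\zeta$$
for every $\Ic=\{l_1,\ldots,l_2\}\subset\{1,\ldots,N\}$ with $\lambda_{l_1}-\lambda_{l_1-1}\ge\Gamma$ and $\lambda_{l_2+1}-\lambda_{l_2}\ge\Gamma$.
\end{theorem}

In particular, the bandwidth
\begin{equation}\label{eq:tstar}
t_*=m^{-2/(d_s+2)}+(mn^b)^{-2/(d+2)}
\end{equation}
satisfies \eqref{eq:adm} for large $m$ and gives $\zeta\le3t_*+m^{-1/2}$. If $d_s\ge2$, then $\zeta\le4t_*$. For $b=2$, the two terms of \eqref{eq:tstar} balance at $n=m^{d_v/(2d_s+4)}$, and beyond that point the exponent involves only the signal dimension.

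The next result shows that the exponents in \eqref{eq:tstar} are correct for $b=2$, already in the model of \citet{wang22}.

\begin{theorem}\label{thm:lower}
Let $\M=(S^1)^d\subset\RR^{2d}$, let $\pi$ retain the first $d_s$ angles, where $2\le d_s<d$, and let $f_s$ and $f_v$ be uniform. Let $N$ be the first index with $\lambda_N=4$. Take $b=2$ and any $\tau\in[0,1]$. There is an exponent $a'=a'(d)$ such that
$$\PP\Big(\max_{l\le N}|\hat\lambda_l-\lambda_l|+\operatorname{err}(\{1,\ldots,2d_s\})\ge(\log m)^{-a'}t_*\Big)\to1$$
as $m\to\infty$, uniformly over $n\ge2$ and over all $t$ satisfying \eqref{eq:adm}.
\end{theorem}

\section{Benefits for Downstream Analysis}

Let $(X_1,Y_1),\ldots,(X_s,Y_s)$ be independent copies of $(X,Y)\in\M\times\{-1,1\}$, independent of the unlabeled data. Write $\gamma(x)=\PP(Y=1\mid X=x)$.

\begin{assumption}\label{ap:knn}
The following conditions hold.
\begin{enumerate}
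\item $\gamma=\tilde\gamma\circ\pi$, where $\tilde\gamma$ is $\alpha$-H\"older on $\Ns$ for some $\alpha\in(0,1]$.
\item For some $\beta\ge0$ and $C_\beta$, we have $\PP(0<|\gamma(X)-1/2|\le u)\le C_\beta u^\beta$ for all $u>0$.
\item $\pi(X)$ has a density on $\Ns$ that is bounded away from zero.
\end{enumerate}
\end{assumption}

To classify a new point, the eigenvectors must be extended beyond the sample. The classifier needs only two properties of the extension: it should be nearly constant on fibers, and it should distort distances in $\Ns$ by a bounded factor. Theorem~\ref{thm:main} supplies the second property. The first can be learned much faster than the eigenfunctions, because the relation $\pi(X_{i,1})=\pi(X_{i,2})$ holds without noise.

Fix an integer $R\ge2$, and let $\mathbb H$ be the $L^2$ Sobolev space of order $R+D$ of maps $\RR^D\to\RR^N$. Define $\hat\Theta$ as the map $F\in\mathbb H$ of least norm such that
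\begin{equation}\label{eq:ext}
F(X_{i,1})=F(X_{i,2}),\qquad\big\|F(X_{i,1})-(\hat\eta_{1,i},\ldots,\hat\eta_{N,i})\big\|\le\frac1{\log m},\qquad i=1,\ldots,m.
\end{equation}
Since $\mathbb H$ has a reproducing kernel, this is a finite-dimensional convex program. Let $\hat h$ be the $k$-NN classifier for the distance $\|\hat\Theta(x)-\hat\Theta(x')\|$, with distance ties broken by index. Neither the labeled points nor the test point are augmented. Let $r(\hat h)$ be the expected excess misclassification risk, conditional on the unlabeled data.

\begin{theorem}\label{thm:knn}
Let Assumptions~\ref{ap:model} and~\ref{ap:knn} hold. There is $N_0$, depending only on the model and $\tau$, with the following property. Fix $N\ge N_0$, $\Gamma>0$ and $R\ge2$, and suppose $\lambda_{N+1}-\lambda_N\ge\Gamma$. Take $t=t_*$ and $k=\lceil s^{2\alpha/(2\alpha+d_s)}\rceil$. Then for $m\ge m_0$ and $n\ge2$, with probability at least $1-m^{-2}$,
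$$r(\hat h)\le C\Big(s^{-\frac{\alpha(1+\beta)}{2\alpha+d_s}}+m^{-\frac{R\alpha(1+\beta)}{2d}}\Big)\qquad\text{for all }s\ge1.$$
The constants $C$ and $m_0$ do not depend on $m$, $n$ or $s$.
\end{theorem}

The first term is the rate that Theorem 2 of \citet{wang22} obtains when the eigenfunctions are known. It dominates once $m\ge s^{2d/(R(2\alpha+d_s))}$, and $R$ may be as large as we wish.

\section{Concluding Remarks}

Two views per sample are enough both to recover the invariant spectrum and to reach the oracle classification rate. The results have some limits. We have not optimized the powers of $\log m$. Theorem~\ref{thm:lower} concerns this estimator over the bandwidths \eqref{eq:adm}, and is not a minimax bound over all estimators. Theorem~\ref{thm:knn} relies on the added step \eqref{eq:ext} and on the smoothness of $\pi$, and its constants depend on $R$. We do not analyze the neural network formulation of the method.

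\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\def\thesection{S\arabic{section}}\def\theequation{S\arabic{equation}}
\begin{center}{\Large\bf Supplement to ``Augmentation Invariant Manifold Learning with Few Views''}\end{center}

We first fix notation, then prove the three theorems. The technical lemmas come last, and their proofs do not use the theorems.

\section{Notation and Standard Facts}

Put $\Lambda=\log m$, $\eps=\sqrt t$ and $\kappa=\eps+\delta$, so that $\zeta\asymp\kappa^2+m^{-1/2}$. The constants in $\lesssim$ and $\asymp$ do not depend on $m,n,t$. We write $A\preceq B$, or $A=O^*(B)$, if $|A|\le\Lambda^CB$ for $m\ge m_0$, with an exponent $C$ depending only on $d$. The exponent $a$ in \eqref{eq:adm} is chosen last, so $\kappa$ is smaller than every negative power of $\Lambda$ that occurs. Also, \eqref{eq:adm} gives $\eps\ge1/m$.

An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $e^{-c\Lambda^2}$. We may intersect polynomially many such events. A function on $\Ns$ is identified with its vector of values at $\phi_1,\ldots,\phi_m$ when needed, and $B(y,r)$ is a closed geodesic ball in $\Ns$.

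\paragraph{A modified graph.} With $c_d^{-1}=\int_{\RR^d}e^{-|z|^2}dz$, let
$$K(x,x')=c_dt^{-d/2}e^{-\|x-x'\|^2/t}\,\mathbf 1\{\|x-x'\|\le\eps\Lambda\}.$$
Let $Z_i=(X_{i,1},\ldots,X_{i,n})$, and let $w(z,z')$ be the average of $K$ over the $n^2$ pairs of views in $z$ and $z'$. Put $w_{ij}=w(Z_i,Z_j)$, except that $w_{ii}=0$ when $b=2$. Then $w_{ij}\le m^d$, and $w_{ij}=0$ unless $\dist(\phi_i,\phi_j)\le h:=C_0\eps\Lambda$, where $C_0$ is a large constant. Define
$$D_i=\frac1m\sum_jw_{ij},\qquad\Psi(y)=\max\{y,\tfrac14\min p\}^{-\tau},\qquad A_{ij}=c_q^2\,w_{ij}\Psi(D_i)\Psi(D_j),$$
$$(Lu)_i=\frac4t\frac{\sum_jA_{ij}(u_i-u_j)}{\sum_jA_{ij}},\qquad\langle u,v\rangle_m=\frac1{m^2}\sum_{i,j}A_{ij}u_iv_i,$$
$$\Ec_m(u,v)=\langle Lu,v\rangle_m=\frac2{tm^2}\sum_{i,j}A_{ij}(u_i-u_j)(v_i-v_j).$$
Set $\Bc_m(u,v)=\Ec_m(u,v)+\langle u,v\rangle_m$ and $\Bc(f,g)=\Ec(f,g)+\int fg\,d\nu$.

On the event of Lemma~\ref{lm:degree}, the floor in $\Psi$ is inactive, and each index has weight $\asymp1/m$ in $\langle\cdot,\cdot\rangle_m$. Truncation changes each $w_{ij}$ by at most $m^de^{-\Lambda^2}$. On that event, therefore,
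\begin{equation}\label{eq:trunc}
\|L-4(I-P)/t\|_{\infty\to\infty}\le m^{-10},
\end{equation}
and the weights of $\langle\cdot,\cdot\rangle_m/\langle1,1\rangle_m$ equal the stationary distribution of $P$ up to factors $1+O(m^{-10})$.

For a bounded function $H$ on $\Ns\times\Ns$, put
$$I_m(H)=\frac1{m^2}\sum_{i,j}A_{ij}H(\phi_i,\phi_j),\qquad I(H)=\iint K(x,x')q(x)q(x')H(\pi x,\pi x')\,dx\,dx',$$
$$H^*(\phi)=\sup\{|H(\phi',\phi'')|:\ \phi',\phi''\in B(\phi,2h),\ \dist(\phi',\phi'')\le h\}.$$
Let $\Ec_t(f,g)=2I(H)/t$ for $H(\phi,\phi')=(f(\phi)-f(\phi'))(g(\phi)-g(\phi'))$. For a function $v$ on $\Ns$, let $v_j^*(\phi)=\|v\|_{C^j(B(\phi,2h))}$.

\paragraph{Local averages.} Take a maximal $\eps$-separated set $\{y_k\}\subset\Ns$ and a smooth partition of unity $\{\chi_k\}$, with $\chi_k$ supported in $B(y_k,2\eps)$ and $|\nabla\chi_k|\lesssim1/\eps$. Let $V_k=\{i:\phi_i\in B(y_k,6\eps)\}$. For $u\in\RR^m$, let $u_{[k]}$ be the mean of $u$ over $V_k$, and set
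$$\bar u=\sum_ku_{[k]}\chi_k,\qquad g_u(\phi)^2=\frac{2}{\eps^{d_s}tm^2}\sum_{i:\,\phi_i\in B(\phi,3h)}\ \sum_jA_{ij}(u_i-u_j)^2 .$$
The function $g_u$ measures the discrete gradient of $u$ near $\phi$.

\paragraph{Standard facts.} Besides the usual scalar concentration inequalities, we use the following.
\begin{itemize}
\item[(F1)] \citep[Lemma 8 and its proof]{coifman} Let $KF(x)=\int_\M K(x,x')F(x')dx'$. There is a bounded function $\omega_0$, depending only on $\M$, such that uniformly on $\M$,
$$KF=F+O(t\|F\|_{C^2}),\qquad KF=F+\tfrac t4(\operatorname{div}\nabla F+\omega_0F)+O(t^2\|F\|_{C^4}).$$
\item[(F2)] \citep[See][Chapter 2, for the construction.]{bgv} The heat kernel $\mathcal H_\sigma$ of $\Lc$ with respect to $\nu$ satisfies
$$|\nabla_y^i\nabla_\phi^j\mathcal H_\sigma(y,\phi)|\lesssim\sigma^{-(d_s+i+j)/2}e^{-c\dist(y,\phi)^2/\sigma},\qquad 0<\sigma\le1,$$
for fixed $i,j$, and these derivatives are bounded for $\sigma\ge1$. Weyl's law and elliptic regularity give $\lambda_l\asymp l^{2/d_s}$ and $\|\eta_l\|_{C^j}\lesssim(1+l)^{C(j,d_s)}$. By Lemma~\ref{lm:q}, these bounds are uniform in $n$.
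\item[(F3)] \citep[Theorem 2]{bblm} Let $F$ be a function of independent variables, and let $F^{(k)}$ be its value when the $k$th variable is replaced by an independent copy. For $\theta\ge2$,
$$\|F-\EE F\|_{L^\theta}\le C\sqrt\theta\,\big\|\big(\textstyle\sum_k(F-F^{(k)})^2\big)^{1/2}\big\|_{L^\theta}.$$
\item[(F4)] \citep[Theorem 1.1]{tropp} Let $Q_c$ be independent positive semidefinite $M\times M$ matrices of norm at most $B$, and let $\mu=\lambda_{\min}(\sum_c\EE Q_c)$. Then $\PP(\lambda_{\min}(\sum_cQ_c)\le\mu/2)\le Me^{-\mu/(8B)}$.
\end{itemize}

\section{Proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the events of Lemmas~\ref{lm:degree} and~\ref{lm:poincare}. All further estimates hold w.o.p.

\subsubsection{Step 1: testing against a smoothed Green function}

Let $r=\Lambda^{a_2}\eps$ and $\rho=\Lambda^{a_1}r$. The exponents $a_1,a_2\ge2$ are fixed in Step 2; until then, the exponents hidden in $\preceq$ do not depend on them. Put
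$$S=e^{-r^2\Lc},\qquad v_y=\int_0^\infty e^{-\sigma}\mathcal H_{r^2+\sigma}(y,\cdot)\,d\sigma,$$
and let $v_{y,e}$ be the derivative of $v_y$ with respect to $y$ along a unit vector $e$. Since $(1+\Lc)v_y=\mathcal H_{r^2}(y,\cdot)$, we have $\Bc(F,v_y)=SF(y)$ and $\Bc(F,v_{y,e})=\partial_eSF(y)$.

Write $\varrho=r+\dist(y,\cdot)$. Integrating (F2) in $\sigma$ and using $r\ge4h$ gives
\begin{equation}\label{eq:green}
(v_y)_j^*\preceq\varrho^{2-d_s-j}\quad(j=1,2),\qquad(v_{y,e})_j^*\preceq\varrho^{1-d_s-j}\quad(j=0,1,2).
\end{equation}
Define
$$\|F\|_{(\rho)}^2=\sup_y\rho^{-d_s}\int_{B(y,\rho)}|F|^2,\qquad T_0(u)=\sup_y|\Bc_m(u,v_y)|,\qquad T_1(u)=\sup_{y,e}|\Bc_m(u,v_{y,e})|.$$
On a ball of radius $r$, the function $\varrho$ varies by a bounded factor, and the mean of $g_u$ is $\lesssim(\rho/r)^{d_s/2}\|g_u\|_{(\rho)}$. As $\int\varrho^{-d_s}\lesssim\Lambda$, it follows that $\int g_u\varrho^{-d_s}\preceq(\rho/r)^{d_s/2}\|g_u\|_{(\rho)}$. Lemma~\ref{lm:flux} now gives, for all $u\in\RR^m$,
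\begin{align}
\|S\bar u\|_\infty&\preceq T_0(u)+\kappa(\rho/r)^{d_s/2}\|g_u\|_{(\rho)}+\kappa\|u\|_\infty,\label{eq:E0}\\
\|\nabla S\bar u\|_\infty&\preceq T_1(u)+(\kappa+\eps/r)(\rho/r)^{d_s/2}\|g_u\|_{(\rho)}+\kappa\|u\|_\infty.\label{eq:E1}
\end{align}
Here the lemma is applied on a polynomially fine net of pairs $(y,e)$. This is enough because the test functions are $m^C$-Lipschitz in $(y,e)$ as elements of $C^2$, and $|\Bc_m(u,v)|+|\Bc(\bar u,v)|\le m^C\|u\|_\infty\|v\|_{C^2}$.

\subsubsection{Step 2: a regularity estimate on the graph}

Fix $y$ and put $z=u-S\bar u(y)$. Take a $1/\rho$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $B(y,2\rho)$ and to $0$ outside $B(y,3\rho)$. Expanding the squares gives
$$\Ec_m(\chi z,\chi z)=\langle\chi^2z,Lu\rangle_m+\frac2{tm^2}\sum_{i,j}A_{ij}z_iz_j(\chi(\phi_i)-\chi(\phi_j))^2 .$$
Also $\int_{B(y,\rho)}g_u^2\preceq\Ec_m(\chi z,\chi z)$, because $\rho\ge4h$. With $\Omega^2=(m\rho^{d_s})^{-1}\sum_{\phi_i\in B(y,4\rho)}z_i^2$, we obtain
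\begin{equation}\label{eq:cacc}
\rho^{-d_s}\int_{B(y,\rho)}g_u^2\preceq\Omega\|Lu\|_\infty+\Omega^2/\rho^2\lesssim\rho^2\|Lu\|_\infty^2+\Omega^2/\rho^2 .
\end{equation}

To bound $\Omega$, we use the inequality $\|F-SF\|_{(\rho)}\lesssim r\|\nabla F\|_{(\rho)}$. Indeed, the Poincar\'e inequality on balls gives
$$\int_{B(y,\rho)}\sigma^{-d_s}\int_{B(\phi,\sigma)}|F(\phi)-F(\phi')|^2d\phi'd\phi\lesssim\sigma^2(\rho+\sigma)^{d_s}\|\nabla F\|_{(\rho)}^2,$$
and the claim follows from Jensen's inequality and (F2) by summing over $\sigma=2^jr$, $j\ge0$. Now average Lemma~\ref{lm:local}(a) over $\phi\in B(y_k,\eps/2)$ and sum over $k$. This yields
$$\Omega\preceq\eps\|g_u\|_{(\rho)}+\Big(\rho^{-d_s}\int_{B(y,5\rho)}|\bar u-S\bar u(y)|^2\Big)^{1/2}\preceq r\|g_u\|_{(\rho)}+\rho\|\nabla S\bar u\|_\infty .$$
Inserting this and \eqref{eq:E1} into \eqref{eq:cacc}, and taking the supremum over $y$, we get
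$$\|g_u\|_{(\rho)}\preceq\Big\{\frac r\rho+\Big(\kappa+\frac\eps r\Big)\Big(\frac\rho r\Big)^{d_s/2}\Big\}\|g_u\|_{(\rho)}+T_1(u)+\rho\|Lu\|_\infty+\kappa\|u\|_\infty .$$
Choose $a_1$ large, then $a_2$, and then $a$, so that the first term is absorbed by the left side.

From now on $\rho\preceq\eps$. The definition of $g_u$ gives $g_u(\phi)^2\lesssim\eps^{-d_s}\int_{B(\phi,\rho)}g_u^2$, and hence
$$\|g_u\|_\infty\preceq T(u):=T_1(u)+\eps\|Lu\|_\infty+\kappa\|u\|_\infty .$$
Apply Lemma~\ref{lm:local}(b) to $u-\bar u$, using part (a) and the bound $t\|L\bar u\|_\infty\le4h\|\nabla\bar u\|_\infty$. The result is
\begin{equation}\label{eq:lip}
\|\nabla\bar u\|_\infty+\eps^{-1}\|u-\bar u\|_\infty\preceq T(u).
\end{equation}
Finally, $\|\bar u-S\bar u\|_\infty\lesssim r\|\nabla\bar u\|_\infty$ by (F2). Combining this with \eqref{eq:E0} and \eqref{eq:lip}, and absorbing $\kappa\|u\|_\infty$, we conclude that for all $u$,
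\begin{equation}\label{eq:apriori}
\|u\|_\infty\preceq T_0(u)+\kappa T_1(u)+\kappa\eps\|Lu\|_\infty .
\end{equation}

\subsubsection{Step 3: convergence of the resolvent}

Let $G=(I+L)^{-1}$ and $u=G\xi$. The maximum principle gives $\|u\|_\infty\le\|\xi\|_\infty$, and so $\|Lu\|_\infty\le2\|\xi\|_\infty$. Moreover $\Bc_m(u,v)=\langle\xi,v\rangle_m$. By \eqref{eq:green} and Lemma~\ref{lm:degree}(c), $T_1(u)\preceq\|\xi\|_\infty$. Taking $F=\bar u$ in \eqref{eq:lip} shows that for every $\xi\in\RR^m$ there is a function $F$ with
\begin{equation}\label{eq:R1}
\|F\|_{C^1}\preceq\|\xi\|_\infty,\qquad\|G\xi-F\|_\infty\preceq\eps\|\xi\|_\infty .
\end{equation}

Next fix $f$ with $\|f\|_{C^4}\le1$, and take $\xi=\Lc f-Lf$, so that $u=G(f+\Lc f)-f$. Lemma~\ref{lm:degree}(d) gives $\|\xi\|_\infty\preceq\kappa/\eps$. For a test function $v$ we have $\langle\xi,v\rangle_m=I_m(H)$, where
$$H(\phi,\phi')=v(\phi)\Lc f(\phi)-\frac2t(f(\phi)-f(\phi'))(v(\phi)-v(\phi')),\qquad H^*\preceq v_1^*.$$
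With $\tilde f=f\circ\pi$, fact (F1) gives
$$\frac4t\,q\big(\tilde fKq-K(q\tilde f)\big)=-\operatorname{div}(q^2\nabla\tilde f)+O(t).$$
Integrating against $v\circ\pi$ shows that $\Ec_t(f,v)=\Ec(f,v)+O(t\|v\|_1)$. Since $Kq=q+O(t)$, the first term of $H$ also contributes $\Ec(f,v)+O(t\|v\|_1)$. Thus $|I(H)|\lesssim t\|v\|_1$, and Lemma~\ref{lm:conc} yields
$$|\langle\xi,v\rangle_m|\preceq\kappa^2\|v_1^*\|_1+m^{-1/2}\|v_1^*\|_2+m^{-1}\|v_1^*\|_\infty .$$
Using \eqref{eq:green} and the net from Step 1, we find
\begin{align*}
T_0(u)&\preceq\kappa^2+m^{-1/2}(1+\eps^{1-d_s/2})+m^{-1}\eps^{1-d_s}\lesssim\zeta,\\
T_1(u)&\preceq\kappa^2+m^{-1/2}\eps^{-d_s/2}+m^{-1}\eps^{-d_s}\lesssim\kappa .
\end{align*}
Hence $\|u\|_\infty\preceq\zeta$ by \eqref{eq:apriori}.

Put $\mu_l=1/(1+\lambda_l)$. Apply the last bound to multiples of the $\eta_l$, and apply Lemma~\ref{lm:conc} to $H(\phi,\phi')=\eta_l(\phi)\eta_{l'}(\phi)$. For all $l,l'\le m$, we get
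\begin{equation}\label{eq:R2}
\|G\eta_l-\mu_l\eta_l\|_\infty\preceq\zeta\|\eta_l\|_{C^4},\qquad|\langle\eta_l,\eta_{l'}\rangle_m-\mathbf 1\{l=l'\}|\preceq\zeta\|\eta_l\|_\infty\|\eta_{l'}\|_\infty .
\end{equation}
In particular $\langle1,1\rangle_m=1+O^*(\zeta)$. By \eqref{eq:trunc}, the resolvent identity and the maximum principle, \eqref{eq:R1} and \eqref{eq:R2} remain true when $L$ is replaced by $4(I-P)/t$ and $\langle\cdot,\cdot\rangle_m$ by the inner product of the stationary distribution of $P$. We make this replacement in Steps 4 and 5. The operator $G$ is then self-adjoint, with eigenvalues $1/(1+\hat\lambda_l)\in(0,1]$.

\subsubsection{Step 4: convergence of the eigenvalues}

By \eqref{eq:R1}, the vector $G\xi$ varies by at most $\|\xi\|_\infty/\Lambda$ on any ball of radius $\Lambda^{-C}$, if $C$ is large. Such a ball has mass $\gtrsim\Lambda^{-Cd_s}$. Since $\|G\xi\|_m\le\|\xi\|_m$, we obtain
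\begin{equation}\label{eq:interp}
\|G\xi\|_\infty\le\Lambda^{-1}\|\xi\|_\infty+O^*(\|\xi\|_m).
\end{equation}
Let $\mathcal V$ be the span of the eigenvectors of $G$ with eigenvalue at least $\mu_{N+1}/4$, and let $Q$ be the maximum of $\|u\|_\infty$ over unit vectors $u\in\mathcal V$. Such a vector equals $G\xi$ with $\xi\in\mathcal V$ and $\|\xi\|_m\lesssim1$. Thus \eqref{eq:interp} gives $Q\lesssim Q/\Lambda+O^*(1)$, and so $Q\preceq1$.

By \eqref{eq:R1}, every unit vector of $\mathcal V$ is therefore within $O^*(\eps)$ of a function $F$ with $\|F\|_{C^1}\preceq1$. By (F2), $\|F-e^{-\sigma\Lc}F\|_\infty\preceq\sqrt\sigma$. Take $\sigma$ to be a sufficiently negative power of $\Lambda$, and truncate the eigenfunction expansion of $e^{-\sigma\Lc}F$ using (F2). This gives a deterministic $J$, with $N+1\le J\preceq1$, such that every unit vector of $\mathcal V$ is within $1/\Lambda$ of $E=\operatorname{span}(\eta_0,\ldots,\eta_J)\subset\RR^m$. Consequently a unit vector $u\perp E$ has projection of norm at most $1/\Lambda$ on $\mathcal V$, and
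$$\langle u,Gu\rangle_m\le\mu_{N+1}/4+\Lambda^{-2}\le\mu_{N+1}/2 .$$

By \eqref{eq:R2}, orthonormalizing $\eta_0,\ldots,\eta_J$ moves each of them by $O^*(\zeta)$. In this basis, $G$ is within $O^*(\zeta)$ in operator norm of $\operatorname{diag}(\mu_0,\ldots,\mu_J)\oplus G_\perp$, where $G_\perp$ is the compression of $G$ to $E^\perp$. We have just shown that $\|G_\perp\|\le\mu_{N+1}/2$. Weyl's inequality now gives $|\hat\lambda_l-\lambda_l|\preceq\zeta$ for $l\le N+1$.

\subsubsection{Step 5: convergence of the eigenvectors}

Let $\Pi$ be the orthogonal projection on $\operatorname{span}(\hat\eta_l:l\in\Ic)$. This space lies in $\mathcal V$, so $\|\hat\eta_l\|_\infty\preceq1$ for $l\in\Ic$, and $\|\Pi\|_{\infty\to\infty}\preceq1$. For $l\in\Ic$, put $\xi=(I-\Pi)\eta_l$. By \eqref{eq:R2},
$$\|(G-\mu_l)\xi\|_\infty=\|(I-\Pi)(G-\mu_l)\eta_l\|_\infty\preceq\zeta .$$
By Step 4 and the gap condition, the spectrum of $G$ on the range of $I-\Pi$ is at distance $\gtrsim1$ from $\mu_l$. Hence $\|\xi\|_m\preceq\zeta$. Then \eqref{eq:interp} gives $\mu_l\|\xi\|_\infty\le\Lambda^{-1}\|\xi\|_\infty+O^*(\zeta)$, so $\|\xi\|_\infty\preceq\zeta$.

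Thus $\eta_l(\phi_i)=\sum_{l'\in\Ic}M_{ll'}\hat\eta_{l',i}+O^*(\zeta)$ uniformly in $i$, for some matrix $M$. By \eqref{eq:R2}, $MM^\top=I+O^*(\zeta)$. The polar decomposition shows that $M$ is within $O^*(\zeta)$ of an orthogonal matrix. Therefore $\operatorname{err}(\Ic)\preceq\zeta$. Taking $a$ large completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathrm{Err}$ be the error in the statement. Let $\theta$ denote the first angle, and $\theta_i$ its value for sample $i$. In this proof we use the untruncated kernel, scaled so that $\EE w(z,Z_2)=1$ for all $z$. It differs from the previous kernel by a factor $\asymp1$ and a negligible truncation error, so Lemmas~\ref{lm:degree} and~\ref{lm:conc} still apply. It is a product, over the angles, of the density $\mathsf k(\theta)\propto e^{2\cos\theta/t}$ with respect to the uniform law on $S^1$. Note that $\mathsf k\sin=-(t/2)\mathsf k'$.

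\paragraph{Step 1: bias.} We have $\int\mathsf k\cos\theta=1-t/4+O(t^2)$, and integration by parts gives $1-\int\mathsf k\cos2\theta=t\int\mathsf k\cos\theta$. Consider the $(N+1)$-dimensional span of $\cos2\theta$ and the eigenfunctions with eigenvalue at most $3$. The population operator $4(1-K)/t$, with $K$ normalized to have total mass one, is diagonal on this space. Its largest eigenvalue there is $4-t+O(t^2)$. The function $q_t$ in Lemma~\ref{lm:conc} is constant, so \eqref{eq:conc} and the min--max principle give, w.o.p.,
\begin{equation}\label{eq:bias}
\mathrm{Err}\ge4-\hat\lambda_N\ge t/2-O^*(\delta^2+m^{-1/2}).
\end{equation}

\paragraph{Step 2: fluctuation.} The function $f=\sin(\theta-\theta_1)$ has eigenvalue $1$ and vanishes at sample $1$. If $\mathrm{Err}\le1$, some combination $u$ of $\hat\eta_1,\ldots,\hat\eta_{2d_s}$ satisfies
$$\|u-f\|_\infty+\|4(I-P)u/t-u\|_\infty\lesssim\mathrm{Err}.$$
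It follows that $|(Pf)_1|\lesssim\mathrm{Err}$. This bound is trivial if $\mathrm{Err}>1$. By Lemma~\ref{lm:degree}, $(Pf)_1$ equals, up to a factor $\asymp1$,
$$U=\frac1m\sum_{j\ge2}g(Z_j)D_j^{-\tau},\qquad g(z)=w(Z_1,z)\sin(\theta-\theta_1).$$
The same lemma gives $m^{-1}\sum_j|g(Z_j)|\preceq\eps$ and $D_j^{-\tau}=1-\tau m^{-1}\sum_{k\ne1,j}(w_{jk}-1)+O^*(\delta^2)$.

Let $\mathsf W$ be the Markov operator with kernel $w$. Given $Z_1$, the function $g$ has mean zero, so
$$\psi(z,z')=g(z)(w(z,z')-1)-\mathsf Wg(z')$$
has mean zero in each argument. Lemma~\ref{lm:degree}(a) gives $\EE\psi(Z_2,Z_3)^2\preceq t(m\delta^2)^2$. Hence $m^{-2}\sum_{j\ne k;\,j,k\ge2}\psi(Z_j,Z_k)$ has $L^2$ norm $O^*(\eps\delta^2)$. With probability tending to one,
\begin{equation}\label{eq:lin}
U=\frac1m\sum_{j\ge2}\tilde g(Z_j)+O^*(\eps\delta^2),\qquad\tilde g=g-\tau\frac{m-2}m\mathsf Wg .
\end{equation}

Condition on $Z_1$, and take norms under the law of $Z_2$. The function $g$ is a product of independent factors. The first angle contributes $\asymp\eps$ to $\|g\|_2^2$, and the other signal angles contribute $\asymp\eps^{1-d_s}$. The remaining factor is an average of $n^2$ nonnegative terms, each of mean $1$ and second moment $\asymp\eps^{-d_v}$. Its second moment is therefore $\gtrsim1+n^{-2}\eps^{-d_v}$. Altogether, $\|g\|_2^2\gtrsim tm\delta^2$.

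The operator $\mathsf W$ is the tensor product of convolution by $\mathsf k$ in $\theta$ and an $L^2$ contraction in the other variables. Thus
$$\|\mathsf Wg\|_2/\|g\|_2\le\|\mathsf k*\mathsf k'\|_2/\|\mathsf k'\|_2\to2^{-3/4},$$
where the limit follows by rescaling $\mathsf k$ to a Gaussian. So $\|\tilde g\|_2\gtrsim\|g\|_2$.

Suppose $Z_1$ is regular in the sense of the proof of Lemma~\ref{lm:degree}, which holds w.o.p. That proof then gives $\|\tilde g\|_3^3\le8\|g\|_3^3\preceq\eps m\delta^2\|g\|_2^2$. The average in \eqref{eq:lin} therefore has standard deviation $\gtrsim\eps\delta$ and Berry--Esseen error $O^*(\delta)$. We conclude that $\mathrm{Err}\ge\eps\delta/\Lambda$ with probability tending to one.

\paragraph{Step 3: conclusion.} Since $d_s\ge2$, we have $m^{-1/2}\le\eps\delta$. If $\delta\le\Lambda^{-C}\eps$ for a large $C$, then \eqref{eq:bias} gives $\mathrm{Err}\ge t/4$. Otherwise Step 2 gives $t\preceq\mathrm{Err}$. In both cases $t+\eps\delta\preceq\mathrm{Err}$. Finally,
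$$t+\eps\delta\asymp t+m^{-1/2}t^{(2-d_s)/4}+(mn^2)^{-1/2}t^{(2-d)/4}\gtrsim t_*,$$
because the last two terms are nonincreasing in $t$, and they equal $t$ at $t=m^{-2/(d_s+2)}$ and $t=(mn^2)^{-2/(d+2)}$, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:knn}}

We use the interpolation inequality
\begin{equation}\label{eq:LK}
\|F\|_{C^1}\lesssim\|F\|_\infty^{1-1/R}\|F\|_{C^R}^{1/R},
\end{equation}
which holds on any compact manifold without boundary.

\paragraph{Step 1: the population embedding.} Fix a smooth embedding $\Phi$ of $\Ns$ in a Euclidean space, and let $\Phi_N$ be its coordinatewise projection on $\operatorname{span}(\eta_0,\ldots,\eta_N)$. The coefficients of $\Phi$ decay faster than any power, so (F2) gives $\Phi_N\to\Phi$ in $C^1$, uniformly in $n$. Put $\Theta=(\eta_1,\ldots,\eta_N)$. For $N\ge N_0$, the Cauchy--Schwarz and Bessel inequalities give
$$\dist(\phi,\phi')\lesssim\|\Phi_N(\phi)-\Phi_N(\phi')\|\lesssim\|\Theta(\phi)-\Theta(\phi')\|\lesssim\dist(\phi,\phi').$$

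\paragraph{Step 2: the learned embedding.} Since $\lambda_1\gtrsim1$, Theorem~\ref{thm:main} applies to $\Ic=\{1,\ldots,N\}$, and its proof shows that the conclusion holds w.o.p. Let $O$ be the resulting orthogonal matrix. The smooth map $F_0=O\Theta\circ\pi$ extends to an element of $\mathbb H$ of bounded norm, and it satisfies \eqref{eq:ext}. Minimality and the Sobolev embedding give $\|\hat\Theta\|_{C^R}\lesssim1$.

The set $\M_2=\{(x,x')\in\M^2:\pi x=\pi x'\}$ is a compact manifold without boundary, of dimension $d+d_v<2d$. The pair $(X_{i,1},X_{i,2})$ has a density on $\M_2$ that is bounded below. Hence, w.o.p., these $m$ pairs form a $\vartheta$-net of $\M_2$, where $\vartheta=m^{-1/(2d)}$. The map $F(x,x')=\hat\Theta(x)-\hat\Theta(x')$ vanishes on this net. By \eqref{eq:LK},
$$\|F\|_\infty\le\vartheta\|F\|_{C^1}\lesssim\vartheta\|F\|_\infty^{1-1/R},\qquad\text{so}\qquad\|F\|_\infty\lesssim\vartheta^R .$$

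The first views form a $\vartheta$-net of $\M$, so \eqref{eq:ext} also gives $\|\hat\Theta-F_0\|_{L^\infty(\M)}\lesssim1/\Lambda$. By \eqref{eq:LK}, $\|\hat\Theta-F_0\|_{C^1(\M)}\lesssim\Lambda^{-1/2}$. Let $\bar\Theta(\phi)=\int_{\M(\phi)}\hat\Theta f_v$. Fiber averaging is bounded from $C^1(\M)$ to $C^1(\Ns)$, so $\|\bar\Theta-O\Theta\|_{C^1}\lesssim\Lambda^{-1/2}$. By Step 1, $\bar\Theta$ is bi-Lipschitz with fixed constants. Also $\|\hat\Theta-\bar\Theta\circ\pi\|_{L^\infty(\M)}\le\|F\|_\infty$. Therefore, for all $x,x'\in\M$,
\begin{equation}\label{eq:bilip}
c\dist(\pi x,\pi x')-C\vartheta^R\le\|\hat\Theta(x)-\hat\Theta(x')\|\le C\dist(\pi x,\pi x')+C\vartheta^R .
\end{equation}

\paragraph{Step 3: the excess risk.} We follow the usual margin argument \citep{audibert,wang22}. Fix a test point $x$. For large $C$, the ball $B(\pi x,C(k/s)^{1/d_s})$ has probability at least $\min\{1,2k/s\}$ under the law of $\pi(X)$. It thus contains at least $k$ labeled signals with probability at least $1-e^{-k/4}$. On that event, \eqref{eq:bilip} shows that each of the $k$ selected neighbors satisfies
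$$|\gamma(X_i)-\gamma(x)|\le\Delta:=C\big((k/s)^{\alpha/d_s}+\vartheta^{R\alpha}\big).$$
Put $u(x)=|\gamma(x)-1/2|$. If $u(x)>2\Delta$, Hoeffding's inequality shows that $\hat h(x)$ differs from the Bayes rule with probability at most $e^{-ku(x)^2/2}+e^{-k/4}$. Hence
$$r(\hat h)\le2\EE\big[u(X)\mathbf 1\{u(X)\le2\Delta\}\big]+2\EE\big[u(X)e^{-ku(X)^2/2}\big]+e^{-k/4}\lesssim\Delta^{1+\beta}+k^{-(1+\beta)/2}.$$
The last step applies the margin condition on dyadic ranges of $u(X)$. Substituting the values of $k$ and $\vartheta$ proves the theorem. \qed

\subsection{Technical Lemmas and Proofs}

By Ehresmann's theorem, $\pi$ is a locally trivial fibration. In particular, fiber integrals of smooth functions are smooth, and the Hausdorff distance between $\M(\phi)$ and $\M(\phi')$ is $\lesssim\dist(\phi,\phi')$. Also, a Euclidean ball of small radius $\sigma$ centered on a fiber meets that fiber in volume $\asymp\sigma^{d_v}$, uniformly over the fibers.

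\begin{lemma}\label{lm:q}
The function $q$ is bounded below and is bounded in every $C^j(\M)$, uniformly in $n\ge2$. Consequently $\Lc$ is uniformly elliptic, with coefficients bounded in every $C^j$.
\end{lemma}
\begin{proof}
The coarea formula gives $p=(f_s\circ\pi)p_0$, where $p_0$ is smooth and positive. Clearly $q\asymp1$ and $c_q\asymp1$. The density $f_s$ enters \eqref{eq:q} only through $c_q$ and the factor $(f_s\circ\pi)^{1-\tau}$, which is smooth. For $\tau=0$ there is nothing more to prove. For $\tau>0$, the expectation in \eqref{eq:q}, with $p_0$ in place of $p$, is a fixed multiple of
$$\int_0^\infty\sigma^{\tau-1}e^{-\sigma p_0(x)/n}\,\Xi(\sigma/n,\pi x)^{n-1}d\sigma,\qquad\Xi(y,\phi)=\int_{\M(\phi)}e^{-yp_0}f_v .$$
We have $\Xi\le e^{-cy}$. Since $\Xi(0,\cdot)=1$, each $\phi$-derivative of $\Xi$ of positive order is $O(ye^{-cy})$. The derivatives of order $j$ of $\Xi(\sigma/n,\cdot)^{n-1}$ are therefore $O((1+\sigma)^je^{-c\sigma/2})$, uniformly in $n$, and we may differentiate under the integral. Ellipticity follows from $|\nabla(f\circ\pi)|\asymp|\nabla f|\circ\pi$.
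\end{proof}

Let $\bar D(z)=\EE w(z,Z_2)$, and let $\bar p(z)$ be the mean of $p$ over the views in $z$. By (F1), $\bar D=\bar p+O(t)$.

\begin{lemma}\label{lm:degree}
With probability at least $1-e^{-\Lambda^4}$, the following hold.
\begin{enumerate}
\item[(a)] $\max_{i,j}w_{ij}\preceq m\delta^2$.
\item[(b)] $\max_i|D_i-\bar D(Z_i)|\preceq\delta$.
\item[(c)] Every ball in $\Ns$ of radius $\sigma\in[\eps,1]$ contains $\asymp m\sigma^{d_s}$ of the $\phi_i$.
\item[(d)] For all $i$ and all $v\in C^2(\Ns)$, $|(Lv)_i|\preceq(\kappa/\eps)|\nabla v(\phi_i)|+\|v\|_{C^2(B(\phi_i,h))}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Bernstein's inequality in the following form. If the $\xi_j$ are independent, $|\xi_j|\le B$ and $\sum_j\EE|\xi_j|\le M$, then $|\sum_j(\xi_j-\EE\xi_j)|\preceq\sqrt{BM}+B$ outside an event of probability $e^{-\Lambda^5}$. Part (c) follows from Chernoff's bound and a net, since $m\eps^{d_s}\ge\delta^{-2}$.

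(a) Given its signal, a view falls in a fixed Euclidean ball of radius $2\eps\Lambda$ with probability $O^*(\eps^{d_v})$. Call $z$ \emph{regular} if every ball of radius $\eps\Lambda$ centered on $\M$ contains at most $\Lambda^C(1+n\eps^{d_v})$ of its views. For large $C$, Bernstein's inequality on an $\eps$-net of $\M$ shows that all $Z_i$ are regular, with the required probability. Regularity gives $w_{ii}\preceq n^{-1}\eps^{-d}+\eps^{-d_s}$, which is the bound needed when $b=1$.

For $j\ne i$, condition on a regular $Z_i$ and on $\phi_j$. The number of pairs of views within distance $\eps\Lambda$ is a sum of $n$ independent terms, one for each view of $Z_j$. Here $B\preceq1+n\eps^{d_v}$ and $M\preceq n^2\eps^{d_v}$. Outside an event of probability $e^{-\Lambda^5}$, the number of pairs is thus $O^*(1+n^2\eps^{d_v})$, and $w_{ij}\preceq n^{-2}\eps^{-d}+\eps^{-d_s}$.

(b) Given a regular $Z_i$, truncate the independent variables $w_{ij}$, $j\ne i$, at the level in (a). This changes their means by at most $m^de^{-\Lambda^5}$. Now apply Bernstein's inequality with $B\preceq m\delta^2$ and $M\lesssim m$. The diagonal term contributes $O^*(\delta^2)$ to $D_i$.

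(d) Expand $v$ to second order at $\phi_i$. The remainder contributes $O(h^2/t)\|v\|_{C^2(B(\phi_i,h))}$, so it is enough to prove
$$\Big|\frac1m\sum_{j\ne i}w_{ij}\Psi(D_j)\exp_{\phi_i}^{-1}\phi_j\Big|\preceq\eps\kappa .$$
By (b), replacing $\Psi(D_j)$ by $\bar p(Z_j)^{-\tau}$ costs $O^*(\eps\kappa)$. Given $Z_i$, the new summands are independent, and the argument for (b) bounds the deviation of their average by $O^*(\eps\delta)$. Their common mean is the average, over the views $x$ of $Z_i$, of
$$c_q^{-1}\int_\M K(x,x')q(x')\exp_{\phi_i}^{-1}(\pi x')\,dx'.$$
The function integrated against $K$ is smooth near $x$ and vanishes at $x$. By (F1), the integral is $O(t)$.
\end{proof}

\begin{lemma}\label{lm:conc}
Let $q_t(x)=c_qp(x)\EE[\bar D(Z_1)^{-\tau}\mid X_{1,1}=x]$, and define $I_t$ like $I$, with $q_t$ in place of $q$. For each fixed $H$, w.o.p.,
\begin{equation}\label{eq:conc}
|I_m(H)-I_t(H)|\preceq\delta^2\|H^*\|_1+m^{-1/2}\|H^*\|_2+m^{-1}\|H^*\|_\infty .
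\end{equation}
The same bound holds for $|I_m(H)-I(H)|$, with $\kappa^2$ in place of $\delta^2$.
\end{lemma}
\begin{proof}
The last claim follows from \eqref{eq:conc}, since $q_t=q(1+O(t))$. All random sums below are at most $m^C\|H^*\|_\infty$. Events of probability $O(me^{-\Lambda^4})$ therefore contribute less than $m^{-1}\|H^*\|_\infty$, both to expectations and to $L^\theta$ norms with $\theta=\Lambda^2$.

\emph{The mean.} For $i=1,2$, put $\bar D_i=\bar D(Z_i)$ and $S_i=m^{-1}\sum_{k\ge3}(w_{ik}-\bar D_i)$. On the event of Lemma~\ref{lm:degree}, we have $D_i=\bar D_i+S_i+O^*(\delta^2)$ and $S_i=O^*(\delta)$. Thus
$$\Psi(D_1)\Psi(D_2)=(\bar D_1\bar D_2)^{-\tau}\big(1-\tau S_1/\bar D_1-\tau S_2/\bar D_2\big)+O^*(\delta^2).$$
Multiply by $c_q^2w_{12}H(\phi_1,\phi_2)$ and take expectations. The linear terms vanish, because $\EE[S_i\mid Z_1,Z_2]=0$. By exchangeability of the views, the leading term gives $I_t(H)$. The remainder is $O^*(\delta^2\|H^*\|_1)$, since $\EE[w_{12}|H(\phi_1,\phi_2)|]\lesssim\|H^*\|_1$. The diagonal terms of $I_m(H)$, and the factor $(m-1)/m$ in front of the others, cause errors of the same order.

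\emph{The fluctuation.} Replace $Z_k$ by an independent copy, and use primes for the new quantities. Suppose Lemma~\ref{lm:degree} holds for both samples. The terms with $i=k$ or $j=k$ change $I_m(H)$ by $O(m^{-1})(H^*(\phi_k)+H^*(\phi_k'))$. For $i,j\ne k$, the Lipschitz continuity of $\Psi$ gives
$$|A_{ij}-A_{ij}'|\lesssim m^{-1}w_{ij}(w_{ik}+w_{ik}'+w_{jk}+w_{jk}').$$
If $w_{ij}w_{ik}\ne0$, then $|H(\phi_i,\phi_j)|\le H^*(\phi_k)$, and the other three terms are similar. All row sums of $w$ and $w'$ are $O(m)$. Hence the total change of $I_m(H)$ is $O(m^{-1})(H^*(\phi_k)+H^*(\phi_k'))$.

By Bernstein's inequality, the sum over $k$ of the squared changes is $O^*(m^{-1}\|H^*\|_2^2+m^{-2}\|H^*\|_\infty^2)$, outside an event of probability $O(me^{-\Lambda^4})$. Now apply (F3) with $\theta=\Lambda^2$, followed by Markov's inequality.
\end{proof}

The next lemma is where the second view is essential.

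\begin{lemma}\label{lm:poincare}
W.o.p., for all $k$ and all $u\in\RR^m$,
$$\sum_{i\in V_k}(u_i-u_{[k]})^2\preceq\frac1m\sum_{i,j\in V_k}w_{ij}(u_i-u_j)^2 .$$
\end{lemma}
\begin{proof}
Condition on signals that satisfy Lemma~\ref{lm:degree}(c), and fix $k$. Then $M:=|V_k|\asymp m\eps^{d_s}$. All sample indices below range over $V_k$.

For a large constant $C_1$, take a maximal $C_1\eps$-separated subset of $\M(y_k)$, and divide $\pi^{-1}(B(y_k,6\eps))$ into its Euclidean Voronoi cells. There are $J\asymp\eps^{-d_v}$ cells, each of diameter $O(\eps)$. Every fiber over this ball passes within $C_1\eps/4$ of every center. So each view of each sample in $V_k$ falls in each cell with probability $\asymp1/J$.

Let $N_{ic}$ be the number of views of sample $i$ in cell $c$. For $i\ne j$ we have $w_{ij}\gtrsim n^{-2}\eps^{-d}\sum_cN_{ic}N_{jc}$. Since $M/J\asymp m\eps^d$, it is enough to show that
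\begin{equation}\label{eq:gap}
\frac{Mn^2}J\sum_i(u_i-u_{[k]})^2\preceq Q(u):=\sum_c\sum_{i,j}N_{ic}N_{jc}(u_i-u_j)^2 .
\end{equation}
By \eqref{eq:adm} with $a$ large, both $J$ and $Mn^2/J$ exceed $\Lambda^{17}$.

\emph{Case 1: $2\le n\le\Lambda^7$.} Here $M/J\ge\Lambda^3$. Let $c_i$ and $c_i'$ be the cells of the first two views of sample $i$, and let $S_c=\{i:c\in\{c_i,c_i'\}\}$. By Chernoff's bound, w.o.p.\ $|S_c|\asymp M/J$ for all $c$.

The quadratic forms $z\mapsto(z_{c_i}-z_{c_i'})^2$ on $\RR^J$ are independent and have norm at most $2$. Each has expectation $\gtrsim J^{-1}\sum_c(z_c-\bar z)^2$, where $\bar z$ is the mean of $z$. Apply (F4) on the vectors of mean zero. W.o.p., for all $z$,
$$\sum_i(z_{c_i}-z_{c_i'})^2\gtrsim\frac MJ\sum_c(z_c-\bar z)^2\gtrsim\sum_i(z_{c_i}-\bar z)^2 .$$
Now let $z_c$ be the mean of $u$ over $S_c$, and put $E=\sum_i[(u_i-z_{c_i})^2+(u_i-z_{c_i'})^2]$. The left side of the last display is at most $2E$, so $\sum_i(u_i-\bar z)^2\lesssim E$. On the other hand,
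$$Q(u)\ge2\sum_c|S_c|\sum_{i\in S_c}(u_i-z_c)^2\gtrsim\frac MJE .$$
As $n^2\preceq1$, this proves \eqref{eq:gap}.

\emph{Case 2: $n>\Lambda^7$.} Extend the views of each sample to an infinite independent sequence, and keep the first $n_i$ of them, where the $n_i$ are independent Poisson variables of mean $n/2$. The resulting counts $\tilde N_{ic}$ are independent Poisson variables with means $\asymp\theta:=n/J$. W.o.p.\ all $n_i\le n$, and then $\tilde N_{ic}\le N_{ic}$.

Let $\mathcal A_c$ be the event that $\max_i\tilde N_{ic}\le\Lambda^2(1+\theta)$ and $\sum_i\tilde N_{ic}\le\Lambda^2(1+M\theta)$. Define
$$Q_c(u)=\mathbf 1_{\mathcal A_c}\sum_{i,j}\tilde N_{ic}\tilde N_{jc}(u_i-u_j)^2 .$$
These forms are independent and have norm at most $B=4\Lambda^4(1+\theta)(1+M\theta)$. For $i\ne j$, the size-bias identity for Poisson variables shows that $\EE[\tilde N_{ic}\tilde N_{jc}\mathbf 1_{\mathcal A_c}]$ equals $\EE\tilde N_{ic}\,\EE\tilde N_{jc}$ times the probability that $\mathcal A_c$ holds after both counts are increased by one. By Chernoff's bound, this probability is at least $1/2$.

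On vectors of mean zero, $\sum_c\EE Q_c$ therefore has least eigenvalue $\mu\gtrsim JM\theta^2=Mn^2/J$. Moreover,
$$\frac\mu B\gtrsim\frac{JM\theta^2}{\Lambda^4(1+M\theta+M\theta^2)}\gtrsim\Lambda^{-4}\min\{Mn^2/J,\ n,\ J\}\ge\Lambda^3 .$$
Since $Q\ge\sum_cQ_c$ w.o.p., (F4) proves \eqref{eq:gap}. A union bound over $k$ finishes the proof.
\end{proof}

\begin{lemma}\label{lm:local}
On the events of Lemmas~\ref{lm:degree} and~\ref{lm:poincare}, the following hold for all $u\in\RR^m$.
\begin{enumerate}
\item[(a)] If $y_k\in B(\phi,2h)$, then
$$\Big(\frac1{|V_k|}\sum_{i\in V_k}(u_i-u_{[k]})^2\Big)^{1/2}+|u_{[k]}-\bar u(\phi)|+\max_{i\in V_k}|u_{[k]}-\bar u(\phi_i)|+\eps|\nabla\bar u(\phi)|\preceq\eps g_u(\phi).$$
\item[(b)] $\|u\|_\infty\preceq U+t\|Lu\|_\infty$, where $U^2=\max_k|V_k|^{-1}\sum_{i\in V_k}u_i^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $A_{ij}\asymp w_{ij}$, Lemma~\ref{lm:poincare} bounds the first term, and it does so for every net point in $B(\phi,5h/2)$. If two such points $y_k,y_{k'}$ are within $3\eps$, then $V_k\cap V_{k'}$ contains a fixed fraction of both sets. Hence $|u_{[k]}-u_{[k']}|\preceq\eps g_u(\phi)$. Chaining along geodesics through $\phi$, in $O(\Lambda)$ steps, gives the same bound for any two net points in $B(\phi,2h+8\eps)$. The other three terms are now controlled by $\sum_k\chi_k=1$ and $\sum_k\nabla\chi_k=0$.

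(b) For $\theta\ge2U$, the vector $z=(u-\theta)_+$ vanishes on at least three quarters of each $V_k$. Hence $\sum_{V_k}z_i^2\lesssim\sum_{V_k}(z_i-z_{[k]})^2$. The sets $V_k$ cover all indices with bounded overlap. Writing $\mu(\theta)=\|\mathbf 1\{u>\theta\}\|_m^2$ and summing Lemma~\ref{lm:poincare}, we get
$$\|z\|_m^2\preceq t\Ec_m(z,z)\le t\Ec_m(z,u)\le t\|Lu\|_\infty\|z\|_m\,\mu(\theta)^{1/2}.$$
By Chebyshev's inequality, $\mu(\theta+\sigma)\le\mu(\theta)/4$ for a step $\sigma\preceq t\|Lu\|_\infty$ that does not depend on $\theta$. Each index has mass $\gtrsim1/m$, so the level set is empty after $O(\Lambda)$ steps. The same argument applies to $-u$.
\end{proof}

\begin{lemma}\label{lm:flux}
For each fixed $v\in C^2(\Ns)$, w.o.p., every $u\in\RR^m$ satisfies
$$|\Bc_m(u,v)-\Bc(\bar u,v)|\preceq\int_{\Ns}g_u\,(\kappa v_1^*+\eps v_2^*)+\kappa\|u\|_\infty\int_{\Ns}v_1^* .$$
\end{lemma}
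\begin{proof}
In the first two parts, we bound the contribution of each $k$ in terms of an arbitrary point $\phi\in B(y_k,\eps/2)$. These balls have disjoint interiors and volume $\asymp\eps^{d_s}$, so averaging over $\phi$ and summing over $k$ produces the integrals in the statement.

\emph{From $u$ to $\bar u$.} We have $\Bc_m(u-\bar u,v)=\langle u-\bar u,v+Lv\rangle_m$. By Lemmas~\ref{lm:degree}(d) and~\ref{lm:local}(a), the indices in $V_k$ contribute, in absolute value,
$$O^*\big(\eps^{d_s}\cdot\eps g_u(\phi)\cdot\{(\kappa/\eps)v_1^*(\phi)+v_2^*(\phi)\}\big).$$

\emph{From sums to integrals.} If $H^*$ is supported in a ball of radius $3h$, then Lemma~\ref{lm:conc} and $m\eps^{d_s}\ge\delta^{-2}$ give
\begin{equation}\label{eq:bump}
|I_m(H)-I(H)|\preceq\kappa\eps^{d_s}\|H^*\|_\infty .
\end{equation}
We apply this to the polynomially many functions
$$H_k(\phi',\phi'')=\chi_k(\phi')v(\phi'),\qquad H_{kk'}(\phi',\phi'')=\chi_k(\phi')\chi_{k'}(\phi'')(v(\phi')-v(\phi'')),$$
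none of which depends on $u$. Since $\bar u(\phi')-\bar u(\phi'')=\sum_{k,k'}(u_{[k]}-u_{[k']})\chi_k(\phi')\chi_{k'}(\phi'')$,
$$\Ec_m(\bar u,v)-\Ec_t(\bar u,v)=\frac2t\sum_{k,k'}(u_{[k]}-u_{[k']})\big(I_m(H_{kk'})-I(H_{kk'})\big).$$
For each $k$, only the $O^*(1)$ indices $k'$ with $\dist(y_k,y_{k'})\le h+4\eps$ contribute. For them, $|u_{[k]}-u_{[k']}|\preceq\eps g_u(\phi)$ and $\|H_{kk'}^*\|_\infty\preceq\eps v_1^*(\phi)$. By \eqref{eq:bump}, the contribution of $k$ is $O^*(\kappa\eps^{d_s}g_u(\phi)v_1^*(\phi))$.

Similarly, $\langle\bar u,v\rangle_m=\sum_ku_{[k]}I_m(H_k)$, and $I(H_k)=\int\chi_kv\,d\nu+O(t\eps^{d_s}v_1^*(\phi))$ because $Kq=q+O(t)$. Hence
$$\Big|\langle\bar u,v\rangle_m-\int\bar uv\,d\nu\Big|\preceq\kappa\|u\|_\infty\int v_1^* .$$

\emph{From $\Ec_t$ to $\Ec$.} Put $U=\bar u\circ\pi$ and $V=v\circ\pi$. Insert a fixed smooth partition of unity on $\M$, subordinate to charts, in the variable $x$ of $\Ec_t(\bar u,v)$. Consider one member $\omega$, and let $\mathsf G$ be the metric in its chart. Write
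$$x'=x+z,\qquad U(x')-U(x)=\int_0^1dU(x+\theta z)z\,d\theta,$$
and substitute $\xi=x+\theta z$. Only $|z|\le C\eps\Lambda$ contributes. In this range $\|x-x'\|^2=z^\top\mathsf G(\xi)z+O(|z|^3)$, where the left side is the ambient squared distance. Therefore
$$K(x,x')=c_dt^{-d/2}\big(e^{-z^\top\mathsf G(\xi)z/t}+O^*(\eps)\big),\qquad V(x')-V(x)=dV(\xi)z+O^*(t\,v_2^*(\pi\xi)).$$
The factors $\omega(x)$, $q(x)$, $q(x')$ and the two volume densities equal their values at $\xi$ up to $O^*(\eps)$. We may extend the leading $z$-integral to $\RR^d$ at negligible cost, and
$$\frac2t\int_{\RR^d}c_dt^{-d/2}e^{-z^\top\mathsf Gz/t}\,zz^\top\sqrt{\det\mathsf G}\,dz=\mathsf G^{-1}.$$
The leading term is thus $\int_\M\omega\langle\nabla U,\nabla V\rangle q^2$. Summing over $\omega$ and using the coarea formula and Lemma~\ref{lm:local}(a), we obtain
$$|\Ec_t(\bar u,v)-\Ec(\bar u,v)|\preceq\eps\int_\M|\nabla U|\,(v_2^*\circ\pi)\preceq\eps\int_{\Ns}g_uv_2^* .$$
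Adding the three parts proves the lemma.
\end{proof}

\end{document}
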